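# Forbidding a polytope from the 0–1 hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $B=\{0,1\}^n$ and let $V\subseteq B$ be the vertex set of a polytope described by $f$ linear inequalities with arbitrary rational coefficients. We construct, in polynomial time, an extended formulation of $conv(B\setminus V)$ with $\mathcal O(fn^4)$ variables and constraints. We also optimize linear functions over $B\setminus V$ in $\mathcal O(fn\log n)$ arithmetic operations. A compact formulation was known for $V$ given as a list, whereas here $V$ may be exponentially large. The proof writes $B\setminus V$ as a union of few sets, each defined by one congruence of small modulus. We show that these congruences cannot in general be replaced by polynomially many linear inequalities with polynomially bounded integer coefficients.

## 1 Introduction

Write $B:=\{0,1\}^n$, and call a polytope a *0–1 polytope* if all its vertices are binary. Suppose that a set $V\subseteq B$ is to be excluded from a search. When does $conv(B\setminus V)$ have a compact description? Angulo, Ahmed and Dey [2] gave an extended formulation of size $\mathcal O(mn)$ for a list of $m$ points, that is, for the case where $conv(V)$ is given by its vertices. We ask the same question when $conv(V)$ is given by $f$ inequalities. This is the situation after a whole region of the hypercube has been searched by solving one linear program.

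We answer it with an extended formulation of size $\mathcal O(fn^4)$, whatever the coefficients are (Theorem 8). Thus $conv(B\setminus V)$ has a compact formulation as soon as $conv(V)$ has few vertices *or* few facets. We also give a strongly polynomial algorithm for linear optimization over $B\setminus V$ (Theorem 11). To our knowledge, both results are new.

The set $B\setminus V$ is a union of $f$ knapsack sets, one for each inequality that can be violated. If the coefficients are small, dynamic programming and disjunctive programming [4] finish the job. However, facets of 0–1 polytopes can have coefficients of size $n^{\Omega(n)}$ [1, 15], and knapsack polytopes can require formulations of exponential size [12, 13]. Choosing other inequalities does not remove the large coefficients. We exhibit 0–1 polytopes with $\mathcal O(n)$ facets whose vertex sets need $2^{\Omega(n/\log n)}$ inequalities if the coefficients must be polynomially bounded integers (Theorem 12).

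Our approach is to compare the violation of an inequality with the largest slack that it has on the polytope. Each binary point outside a 0–1 polytope violates some inequality by more than a $1/(n+1)^2$ fraction of that slack. Such a violation can be detected from a short window of leading digits, and hence by a congruence of small modulus.

The hypotheses cannot simply be dropped.

- *The inequalities must describe $conv(V)$ itself, or a relaxation that keeps away from the other binary points* (see Corollary 9). Every knapsack set is the complement of the binary points of a polytope with $2n+1$ inequalities.
- *They must be given in the original space.* The non-stable sets of a graph form a union of faces of the hypercube, so their convex hull has a compact extended formulation. Their complement gives the stable set polytope, which can require exponential size [5, 12]; see also [3, Proposition 20] and [14].
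- *The hypercube cannot be replaced by an arbitrary 0–1 polytope with few facets.* For a graph, consider the binary $(y,z)$ with $z_{uv}\le y_u$ and $z_{uv}\le y_v$ for all edges $uv$, and forbid those with $\sum z_{uv}\le\binom k2-1$. Minimizing $\sum y_u$ then decides whether there is a $k$-clique.

Implicitly given forbidden sets were first considered in [3], where $V$ is the vertex set of a face of the ambient polytope. The question left open there, on removing a facet from an explicitly described 0–1 polytope, is a different one and we do not settle it. Fiorini, Huynh and Weltge [6] treat sets defined by Boolean formulas. Their size bound is exponential in the largest dimension of a face of the hypercube whose vertices are all forbidden, and this dimension can be linear in $n$ in our setting.

Several of our tools are classical. Networks on residues go back to Gomory [8], and flow formulations of dynamic programs are treated in [11]. The rounding in Lemma 4 is that of knapsack approximation schemes [10]. Reading a weighted sum modularly, one scale at a time, is an idea from the simulation of threshold gates by Goldmann, Håstad and Razborov [7].

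## 2 Congruence sets

**Definition 1.** *A* diagram *is a directed graph with node layers $L_0,\dots,L_n$ in which every arc goes from some $L_{i-1}$ to $L_i$ and has label $0$ or $1$, and every node has at most one outgoing arc with each label. It* represents *the set of label vectors of the paths from $L_0$ to $L_n$. Its* width *is $\max_i|L_i|$.*

Suppose that two sets are represented by diagrams of widths $\omega$ and $\omega'$. The disjoint union of the diagrams represents the union of the sets and has width at most $\omega+\omega'$. Their layerwise product, in which arcs with equal labels are paired, represents the intersection and has width at most $\omega\omega'$.

**Lemma 2.** *If $S\subseteq B$ is represented by a diagram of width $\omega$, then $conv(S)$ has an extended formulation with at most $2n\omega$ additional variables, $\mathcal O(n\omega)$ constraints, and all coefficients in $\{0,\pm1\}$.*

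*Proof.* Let $A_i^1$ be the set of arcs with label $1$ that enter $L_i$. With one variable $y_e$ for each arc $e$, consider

$$
\begin{aligned}
x_i&=\sum_{e\in A_i^1}y_e &&\forall i\\
\sum_{e\text{ leaves }L_0}y_e&=1\\
\sum_{e\text{ enters }v}y_e&=\sum_{e\text{ leaves }v}y_e &&\forall v\in L_1\cup\dots\cup L_{n-1}\\
y&\ge0.
\end{aligned}\tag{1}
$$

The graph is acyclic, so the feasible vectors $y$ are exactly the convex combinations of incidence vectors of paths from $L_0$ to $L_n$. The first line of (1) maps each path to its label vector. $\square$

**Definition 3.** *For $a\in\mathbb Z^n$, $b\in\mathbb Z$ and an even integer $N\ge2$, the* congruence set *of modulus $N$ is*

$$
R(a,b,N):=\left\{x\in B:\ (a^\top x-b)\bmod N\in\{1,\dots,N/2\}\right\}.
$$

This set is represented by a diagram of width at most $N$. Take $L_0=\{-b\bmod N\}$, $L_i=\{0,\dots,N-1\}$ for $0<i<n$, and $L_n=\{1,\dots,N/2\}$. The arc with label $\beta$ leads from $\rho\in L_{i-1}$ to $(\rho+\beta a_i)\bmod N$, provided that this node is in $L_i$.

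It therefore suffices to write $B\setminus V$ as a union of congruence sets whose moduli have a small sum.

## 3 Two-sided knapsack sets with arbitrary weights

A polytope lies between two hyperplanes parallel to each of its inequalities. We first show that one congruence separates the resulting two-sided knapsack set from a nearby one. The modulus does not depend on the weights.

**Lemma 4.** *Let $a\in\mathbb R^n$, $b\in\mathbb R$, $M>0$, and let $r$ be a positive integer. Set*

$$
u:=\frac{M}{nr},\qquad \tilde a_i:=\left\lfloor\frac{a_i}u\right\rfloor,\qquad \tilde b:=\left\lfloor\frac bu\right\rfloor,\qquad N:=4nr.
$$

*Then $R(\tilde a,\tilde b,N)$ contains every $x\in B$ with $M/r\le a^\top x-b\le2M$, and no $x\in B$ with $-M\le a^\top x-b\le0$.*

*Proof.* Fix $x\in B$, and let $D:=a^\top x-b$ and $T:=\tilde a^\top x-\tilde b$. Each rounding loses less than $1$, so

$$
\frac Du-n<T<\frac Du+1 .
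$$

If $M/r\le D\le2M$, then $n\le D/u\le2nr$. Since $T$ is an integer, $1\le T\le2nr=N/2$.

If $-M\le D\le0$, then $-nr\le D/u\le0$. Hence $T\le0$ and $T>-nr-n\ge-N/2$. The residue of $T$ is then $0$ or greater than $N/2$. $\square$

For the rest of this section, let

$$
P=\{x\in\mathbb R^n:\ (a^j)^\top x\le b_j,\ j=1,\dots,f\}
$$

be a nonempty polytope contained in $[0,1]^n$, not necessarily integral. Define

$$
s_j(x):=b_j-(a^j)^\top x,\qquad w_j:=\max_{y\in P}s_j(y),\qquad dist(x,P):=\min_{y\in P}\|x-y\|_1 .
$$

A point far from $P$ may be extremely close to each of the half-spaces that define $P$. The next lemma shows that its violation is nevertheless large in comparison with $w_j$.

**Lemma 5.** *Let $q$ be a positive integer, and let $x\in B$ satisfy $dist(x,P)\ge1/q$. Then there is an index $j$ with*

$$
-s_j(x)>\frac{w_j}{q(n+1)^2}\ \ge0.
$$

*Proof.* We first find $g\in P$ with $s_j(g)\ge w_j/(n+1)$ for all $j$. The centroid has this property by a classical theorem of Minkowski and Radon, but a direct argument is short. Consider the convex sets

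$$
C_j:=\{y\in P:\ s_j(y)\ge w_j/(n+1)\}.
$$

Given at most $n+1$ indices, choose a maximizer of $s_j$ over $P$ for each of them. Slacks are nonnegative on $P$, so the average of these maximizers lies in all the corresponding sets $C_j$. By Helly's theorem, all the $C_j$ have a common point $g$.

Let $\eta:=1/(q(n+1))$ and $z:=(1-\eta)x+\eta g$. Since $x$ and $g$ lie in $[0,1]^n$, we have $\|z-x\|_1\le\eta n<1/q$. Thus $z\notin P$, and $s_j(z)<0$ for some $j$. This means that

$$
-(1-\eta)\,s_j(x)>\eta\, s_j(g)\ge\frac{w_j}{q(n+1)^2}.
$$

Since $0<1-\eta<1$ and $w_j\ge0$, the result follows. $\square$

**Theorem 6.** *Suppose that all $a^j$ and $b_j$ are integral and that $|a^j_i|\le\Delta$, where $\Delta\ge1$. Let $q$ be a positive integer and $K:=\lceil\log_2(n\Delta)\rceil$. Then one can compute, in polynomial time, $f$ congruence sets of modulus $4nq(n+1)^2$ and $fK$ congruence sets of modulus $4n$ whose union $S$ satisfies*

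$$
\{x\in B:\ dist(x,P)\ge1/q\}\ \subseteq\ S\ \subseteq\ B\setminus P .
$$

*Proof.* Compute each $w_j$ by linear programming, and let $W_j:=\max\{w_j,1\}$. For $j=1,\dots,f$ and $k=0,\dots,K$, let $R_{jk}$ be the congruence set of Lemma 4 for $a^j$, $b_j$ and

$$
M=2^kW_j,\qquad r=\begin{cases}q(n+1)^2&\text{if }k=0,\\ 1&\text{if }k\ge1.\end{cases}
$$

Let $S$ be the union of these sets.

If $x\in B\cap P$, then $-2^kW_j\le(a^j)^\top x-b_j\le0$ for all $j$ and $k$. By Lemma 4, $x\notin S$.

Now let $x\in B$ satisfy $dist(x,P)\ge1/q$. Take $j$ from Lemma 5 and put $D:=(a^j)^\top x-b_j$. Then $D$ is a positive integer that exceeds $w_j/(q(n+1)^2)$, so

$$
D\ge \frac{W_j}{q(n+1)^2}.
$$

Also, for any $y\in P$ we have $D\le(a^j)^\top(x-y)\le n\Delta$.

**Case 1:** $D\le2W_j$.

Lemma 4 gives $x\in R_{j0}$.

**Case 2:** $D>2W_j$.

Choose $k\ge1$ with $2^kW_j<D\le2^{k+1}W_j$. Then $2^k<n\Delta$, so $k\le K$. Lemma 4 gives $x\in R_{jk}$. $\square$

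## 4 Description of $conv(B\setminus V)$

The size of the coefficients enters Theorem 6 only through $K$. For 0–1 polytopes it is controlled by the usual determinant bound.

**Lemma 7.** *Given $f$ rational inequalities describing a nonempty 0–1 polytope $P\subseteq\mathbb R^n$, one can compute in polynomial time a description of $P$ by at most $3f$ integral inequalities whose left-hand coefficients have absolute value at most $n!$.*

*Proof.* Let $d=\dim P$. Choose a set $I$ of $d$ coordinates such that the projection onto $\mathbb R^I$ is injective on the affine hull of $P$. The image of $P$ is a full-dimensional 0–1 polytope with at most $f$ facets. For each $i\notin I$, the affine hull of $P$ projects onto a hyperplane of $\mathbb R^{I\cup\{i\}}$. These facets and $n-d$ equations describe $P$, and they can be found by linear programming and Gaussian elimination.

Each of these hyperplanes is spanned by binary points in some $\mathbb R^k$ with $k\le n$. It therefore has a normal vector whose entries are minors of order $k-1$ of a matrix with entries in $\{0,\pm1\}$. Its primitive integral normal has entries of absolute value at most $n!$, and the corresponding right-hand side is an integer.

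Finally, $f>n$ because $P$ is nonempty and bounded. Hence $f+2(n-d)\le3f$. $\square$

**Theorem 8.** *Let $V$ be the vertex set of a nonempty 0–1 polytope $P\subseteq\mathbb R^n$ that is described by $f$ rational inequalities. Then:*

1. *$B\setminus V$ is a union of $\mathcal O(fn\log(n+1))$ congruence sets of modulus $\mathcal O(n^3)$, and it is represented by a diagram of width $\mathcal O(fn^3)$.*
2. *$conv(B\setminus V)$ has an extended formulation with $\mathcal O(fn^4)$ variables and constraints and all coefficients in $\{0,\pm1\}$.*

*The congruence sets, the diagram and the formulation can be computed in polynomial time from the description of $P$.*

*Proof.* Every binary point of $P$ is a vertex of $P$, so $V=P\cap B$. Let $x\in B\setminus V$. The function $y\mapsto\|x-y\|_1$ is affine on $[0,1]^n$. Its minimum over $P$ is therefore attained at a vertex of $P$, which is a binary point other than $x$. Hence $dist(x,P)\ge1$.

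Apply Theorem 6 with $q=1$ to the description from Lemma 7. We obtain $S=B\setminus V$ and $K=\mathcal O(n\log(n+1))$. The moduli sum to at most

$$
3f\cdot4n\left((n+1)^2+K\right)=\mathcal O(fn^3).
$$

The disjoint union of the corresponding diagrams proves the first statement, and system (1) proves the second. $\square$

Integrality can be weakened. For instance, the following applies with $q=2$ to half-integral polytopes.

**Corollary 9.** *Let $P\subseteq[0,1]^n$ be a nonempty polytope described by $f$ integral inequalities with left-hand coefficients at most $\Delta\ge1$ in absolute value. Let $q$ be a positive integer such that every coordinate of every vertex of $P$ lies in $\{0,1\}\cup[1/q,1-1/q]$. Then $conv(B\setminus P)$ has an extended formulation of size $\mathcal O\left(fn^2(qn^2+\log\Delta)\right)$.*

*Proof.* For $x\in B\setminus P$, the distance from $x$ to $P$ is attained at a vertex other than $x$, so it is at least $1/q$. Apply Theorem 6 and Lemma 2. $\square$

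Lists and polytopes can also be forbidden together.

**Corollary 10.** *Let $V_1,\dots,V_k$ be vertex sets of nonempty 0–1 polytopes described by $f_1,\dots,f_k$ inequalities.*

1. *Let $S_0\subseteq B$ be represented by a diagram of width $\omega$, and let $X\subseteq B$ have $m$ elements. Then $conv\left(S_0\setminus(X\cup V_1\cup\dots\cup V_k)\right)$ has an extended formulation of size $\mathcal O\left(n\omega(m+1)\prod_i(Cf_in^3)\right)$, where $C$ is an absolute constant.*
2. *Suppose that the sets $V_i$ are disjoint and that no edge of the hypercube joins two of them. Then $conv\left(B\setminus(V_1\cup\dots\cup V_k)\right)$ has an extended formulation of size $\mathcal O\left(\sum_i\min\{n|V_i|,\ n^4f_i\}\right)$.*

*Proof.* The set $B\setminus X$ is represented by a diagram of width at most $m+1$. For $i<n$, the layer $L_i$ has one node for each length-$i$ prefix of an element of $X$. Each layer has one further node, which is reached by the vectors that match no such prefix, and this is the only node of $L_n$. (If $m\ge1$, the further node is omitted from $L_0$.) The first statement follows by taking the product with the diagram of $S_0$ and those of Theorem 8.

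Under the hypothesis of the second statement, [3, Proposition 7] gives

$$
conv\Big(B\setminus\bigcup_iV_i\Big)=\bigcap_i conv(B\setminus V_i).
$$

For each $i$, use the smaller of the two available formulations. $\square$

With $k=0$ and $S_0=B$, the first statement recovers the $\mathcal O(mn)$ bound of [2].

## 5 Linear optimization over $B\setminus V$

Theorem 8 already gives a polynomial algorithm. There is a much faster one, because a minimal way of leaving a 0–1 polytope uses only equal coefficients of a single inequality.

**Theorem 11.** *Let $V\ne B$ be the vertex set of a 0–1 polytope $P$ described by $f$ inequalities, and let $c\in\mathbb Q^n$. Then $c^\top x$ can be minimized over $B\setminus V$ with $\mathcal O(fn\log(n+1))$ additions, subtractions and comparisons.*

*Proof.* Let $v$ minimize $c^\top x$ over $B$. If $v\notin P$, we are done, so assume that $v\in V$. For $Y\subseteq\{1,\dots,n\}$, let $v^Y$ be obtained from $v$ by flipping the coordinates in $Y$. With $\alpha^j_i:=(1-2v_i)\,a^j_i$, we have

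$$
c^\top v^Y=c^\top v+\sum_{i\in Y}|c_i|,\qquad s_j(v^Y)=s_j(v)-\sum_{i\in Y}\alpha^j_i .
$$

Hence there is an optimal solution $v^Y$ for which $Y$ is inclusionwise minimal subject to $v^Y\notin V$. Let $k:=|Y|\ge1$.

**Claim:** There are $j$ and $\gamma>0$ such that $\alpha^j_i=\gamma$ for all $i\in Y$ and $s_j(v)=(k-1)\gamma$.

Let $F$ be the smallest face of the hypercube containing $v$ and $v^Y$. Identify $F$ with $[0,1]^Y$ so that $v$ becomes $0$ and $v^Y$ becomes the all-ones vector $\mathbf 1$. The set $P\cap F$ is a face of $P$. By the minimality of $Y$, it is the convex hull of all vertices of $F$ other than $\mathbf 1$. In particular, it satisfies $\mathbf 1^\top z\le k-1$.

Thus $z^*:=\frac{k-1}k\mathbf 1$ lies in $P\cap F$, but $z^*+\varepsilon\mathbf 1$ does not for any $\varepsilon>0$. So some inequality $j$ is tight at $z^*$ and has $\sum_{i\in Y}\alpha^j_i>0$. The point $z^*$ is the average of the $k$ points $\mathbf 1-e_i$ of $P\cap F$, so inequality $j$ is tight at each of them. This gives

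$$
\sum_{l\in Y}\alpha^j_l-\alpha^j_i=s_j(v)\qquad\forall i\in Y,
$$

and the claim follows. $\Diamond$

The algorithm proceeds as follows. For each $j$, group the coordinates with $\alpha^j_i>0$ by the value of $\alpha^j_i$. Within each group, select coordinates in order of increasing $|c_i|$ until their values $\alpha^j_i$ sum to more than $s_j(v)$. Discard the group if this never happens.

Flipping any selected set gives a point outside $P$. By the claim, some selected set costs no more than $Y$, so the cheapest one is optimal. The work is dominated by one sorting for each $j$. $\square$

## 6 Inequalities with small coefficients

One might hope to prove Theorem 8 with knapsack sets of small weights in place of congruence sets. This would require a small system with small coefficients whose binary solutions are exactly $V$. In general there is no such system.

**Theorem 12.** *Let $\Delta$ and $\ell$ be positive integers, $d:=\lceil\log_2\Delta\rceil+2$, and $n:=9\ell(3d-2)$. There is a 0–1 polytope in $\mathbb R^n$, described by $\mathcal O(n)$ inequalities, whose vertex set $V$ has the following property. If $V=\{x\in B:\ Ax\le b\}$, where $A$ is integral with entries at most $\Delta$ in absolute value, then $A$ has at least $e^{\ell/4}$ rows.*

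For a fixed $c\ge1$, take $\Delta=\ell^{2c}$. For large $\ell$, this shows that coefficients bounded by $n^c$ force $2^{\Omega(n/\log n)}$ inequalities.

*Proof.* A *block* is a binary vector $z$ with the $3d-2$ coordinates $z_0$ and $z_{t,1},z_{t,2},z_{t,3}$ for $1\le t<d$. Define affine functions of $z$ by

$$
y_1:=z_0,\qquad y_{t+1}:=2y_t+z_{t,1}+z_{t,2}+z_{t,3}-2. \tag{2}
$$

Let $G$ be the set of blocks with $y_t\in\{0,1\}$ for all $t$. Replacing $z$ by $\mathbf 1-z$ replaces every $y_t$ by $1-y_t$, so $G$ is closed under this operation. Set

$$
V:=\Big\{(z^1,\dots,z^{9\ell})\in G^{9\ell}:\ \sum_iy_d(z^i)\le8\ell\Big\}.
$$

**Claim 1:** $conv(V)$ is described by $\mathcal O(n)$ inequalities.

We use a standard gluing fact. If two 0–1 polytopes share exactly one coordinate, then the points satisfying both descriptions form a 0–1 polytope. To see this, write the two parts of such a point as expectations of random vertices. The shared coordinate has the same Bernoulli distribution in both, so the two random vertices can be coupled to agree on it.

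Regard the $y_t$ of all blocks as additional variables. Start with the 0–1 polytope given by $0\le y^i_d\le1$ and $\sum_iy^i_d\le8\ell$. Let $T\subseteq\mathbb R^5$ be the convex hull of the binary vectors $(y_t,z_{t,1},z_{t,2},z_{t,3},y_{t+1})$ that satisfy the recurrence in (2). This is a fixed polytope. For each block, glue on one copy of $T$ for each $t=d-1,\dots,1$, in this order. Each copy shares only $y_{t+1}$ with what was built before.

The result is a 0–1 polytope with $\mathcal O(n)$ inequalities that projects onto $conv(V)$. The equations (2) hold on it, so the additional variables can be eliminated by substitution. $\Diamond$

**Claim 2:** There is a distribution $\mu$ on $\{z\in G:\ y_d(z)=1\}$ under which $z_0$ has mean $\frac12+2^{-d}$ and all other coordinates have mean $\frac12$.

Choose $y_1,\dots,y_d\in\{0,1\}$ independently with means $\frac12+2^{t-d-1}$. Notice that $y_d=1$. Set $z_0=y_1$. For each $t<d$, choose $(z_{t,1},z_{t,2},z_{t,3})$ uniformly among the binary triples with sum $y_{t+1}-2y_t+2\in\{0,1,2,3\}$. This sum has mean $\frac32$, so each of the three coordinates has mean $\frac12$. $\Diamond$

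Let $x=(z^1,\dots,z^{9\ell})$ consist of independent samples from $\mu$. Then $x\notin V$, so $x$ violates some row of the system. It suffices to show that any one inequality $\alpha^\top x\le\beta$ of the system is violated with probability at most $e^{-\ell/4}$.

Let $\alpha^i$ be the part of $\alpha$ that belongs to block $i$, and put

$$
h_i(z):=(\alpha^i)^\top\left(z-\tfrac12\mathbf 1\right),\qquad H_i:=\max_{z\in G}h_i(z).
$$

Since $h_i(\mathbf 1-z)=-h_i(z)$, we have $|h_i|\le H_i$ on $G$. Moreover, $2H_i$ is an integer. By Claim 2, $|\mathbb E\,h_i(z^i)|\le\Delta2^{-d}\le\frac14$. Relabel the blocks so that $H_1\ge\dots\ge H_{9\ell}$, and let $H:=H_{8\ell+1}$.

Obtain $x'$ from $x$ by replacing each of the first $8\ell$ blocks by a maximizer of $h_i$ over $G$, and each of the last $\ell$ blocks by $\mathbf 1-z^i$. Then $x'\in V$. If $x$ violates the inequality, then $\alpha^\top x>\alpha^\top x'$, which gives

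$$
\sum_{i\le8\ell}\left(H_i-h_i(z^i)\right)<2\sum_{i>8\ell}h_i(z^i)\le2\ell H. \tag{3}
$$

If $H=0$, this is impossible. Otherwise $H_i\ge H\ge\frac12$ for all $i\le8\ell$. The random variables

$$
X_i:=\frac{H_i-h_i(z^i)}{2H_i},\qquad i=1,\dots,8\ell,
$$

are then independent, lie in $[0,1]$, and have mean at least $\frac14$. Inequality (3) implies $\sum_iX_i<\ell$, whereas this sum has mean at least $2\ell$. By Hoeffding's inequality [9], this has probability at most $\exp\left(-2\ell^2/(8\ell)\right)=e^{-\ell/4}$. $\square$
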